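# Without Tailoring, a Trusted Curator Is Little Better than Randomized Response

Claude

*Autonomous unpublished manuscript*

A curator who publishes a single differentially private synopsis must choose it before the queries are known. Dwork, McSherry, Nissim and Smith showed that this makes parity sums over a large domain unanswerable. We extend their lower bound to every low-sensitivity function, and show that it always has the same cause.

Let $f$ be a function of $n$ indexed rows of $d$ bits each. A *relabeling* permutes the rows and applies an invertible affine map to each one. Suppose that a synopsis with pure privacy parameter $\varepsilon\le1$ answers most relabelings of $f$ with error $\sigma$, and that $\varepsilon^2n\ge2$.

If $f$ has sensitivity 1, then randomized response with parameter $\varepsilon'=O(\varepsilon\log(\varepsilon^2n))$ answers $f$ with error $2\sigma+O(\sqrt n/\varepsilon')$, provided $\varepsilon'\le1$. For arbitrary $f$, a random sample of $O(\varepsilon^2n\log^2(\varepsilon^2n))$ rows answers $f$ with error $2\sigma$. Neither bound depends on $d$. The additive term is necessary, and the sample size is optimal up to the logarithms.

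## 1 Introduction

The Laplace mechanism answers any one query of sensitivity 1 with error $O(1/\varepsilon)$. The paper that introduced it (Dwork et al., 2017; henceforth DMNS) also contains three statements about other ways of accessing data:

- A non-interactive mechanism cannot answer most parity sums unless $n=2^{\Omega(d)}$ (their Theorem 4.1).
- A stronger bound of the same kind holds for local mechanisms (their Proposition 4.2).
- A function that can be approximated from a small sample has low sensitivity, but not conversely (their Lemma 3.5 and the example after it).

DMNS conclude that a synopsis has to be tailored to its queries. We ask what an untailored synopsis can do. The parity sums are the relabelings of one fixed count, so the natural generalization is to take an arbitrary function and ask for most of its relabelings. This models an analyst who groups and recodes individuals using information that the curator does not have.

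The curator may see all the data and add arbitrarily correlated noise. We show that this gains little over having each person randomize their own row. The three statements above then become aspects of one comparison, which holds function by function.

### 1.1 Contributions

All results concern pure differential privacy on indexed rows, the setting of Section 4 of DMNS.

**Reductions (Section 3).** We prove the two reductions stated above. If an extra error $O(\eta n)$ is acceptable, then for sensitivity-1 functions $\log(\varepsilon^2n)$ can be replaced by $\log(1/\eta)$. Randomized response itself handles every relabeling. It is therefore a nearly optimal untailored synopsis for all sensitivity-1 functions at once.

**Consequences (Section 3.1).** We obtain the missing converse to the sampling lemma of DMNS. For fixed $d$, a sensitivity-1 function has an untailored synopsis with error $o(n)$ and $\varepsilon=o(1)$ exactly when it can be estimated with error $o(n)$ from $o(n)$ random rows. We also show that sums over hidden groups of $k$ people need about $(2^d/\varepsilon^2)^k$ rows, for fixed $k$, small $\varepsilon$ and $n\gg k^2/\varepsilon^2$.

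**Method (Sections 4 and 5).** We approximate the likelihood function of any private mechanism by a polynomial of degree about $\varepsilon^2n$, and control all its derivatives in a norm weighted by the likelihood. A random relabeling spreads those derivatives over large irreducible representations. As a result, the unbiased estimator of the polynomial has small variance.

### 1.2 Related Work

**Lower Bounds for Particular Queries.** The closest earlier results are those of DMNS and of McGregor et al. (2010). The latter give two-party lower bounds, which apply to synopses, of nearly $\sqrt n$ for inner product and $\Omega(n)$ for a particular low-sensitivity function. Haitner et al. (2022) extend the inner product bound to approximate and computational privacy. These results concern specific functions. I know of no earlier reduction that applies to every function.

**Characterizing Local Privacy.** Kasiviswanathan et al. (2011) equate local learning with statistical query learning. Edmonds et al. (2020) characterize linear queries by factorization norms. Kairouz et al. (2015) prove that randomized response is optimal when each party holds one bit and trusts nobody. Here the mechanism being replaced has a trusted curator, and the queries need not be linear.

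**Hidden Matchings.** Hiding the grouping of an input from the sender is a standard device in one-way communication (Gavinsky et al., 2008; Verbin and Yu, 2011). Corollary 3.5 is a privacy analogue of those lower bounds.

## 2 Definitions

Let $D=\mathbb F_2^d$ and $q=2^d$, and write $r\odot x$ for the inner product modulo 2. Databases $\mathbf x,\mathbf x'\in D^n$ are *neighbors* if they differ in one row. A function has *sensitivity 1* if its values on neighbors differ by at most 1. A mechanism $\mathcal M$ is *$\varepsilon$-private* if $\Pr[\mathcal M(\mathbf x)\in S]\le e^\varepsilon\Pr[\mathcal M(\mathbf x')\in S]$ for all neighbors and all events $S$.

Throughout, $0<\varepsilon\le1$, $\log$ is to base 2, and $c,C,C_0,C_1$ are positive absolute constants. An estimator *has error $\sigma>0$* if, on every database, it is within $\sigma$ of the truth with probability at least $3/4$. A *sample of $m$ rows* is $(S,\mathbf x_S)$ for a uniformly random $m$-subset $S$ of $[n]$.

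**Definition 2.1.** A *relabeling* is a map $(g\mathbf x)_i=L_ix_{\tau(i)}+u_i$, where $\tau$ is a permutation of $[n]$, $L_i\in GL_d(\mathbb F_2)$ and $u_i\in D$. A mechanism $\mathcal M$ *serves $f$ with error $\sigma$* if there is a procedure $\mathsf{Eval}$ such that, for every $\mathbf x$ and a uniformly random relabeling $g$,
$$\Pr\big[\,|\mathsf{Eval}(g,\mathcal M(g\mathbf x))-f(\mathbf x)|\le\sigma\,\big]\ge 3/4 .$$

For instance, it suffices that for 90% of the relabelings, the query $f\circ g^{-1}$ is answered within $\sigma$ with probability $0.9$ on every database.

*Example 1 (Randomized response).* In the mechanism $\mathrm{RR}_\varepsilon$, row $i$ publishes a uniformly random $r_i\in D\setminus\{0\}$ and the sign $y_i=\xi_i(-1)^{r_i\odot x_i}$. The $\xi_i$ are independent signs with mean $\tanh(\varepsilon/2)$. We call row $i$ *flipped* if $\xi_i=-1$.

This mechanism is local and $\varepsilon$-private. Given $g$, a report on $g\mathbf x$ can be rewritten as a report on $\mathbf x$. So if $f$ can be estimated from $\mathrm{RR}_\varepsilon$, then $\mathrm{RR}_\varepsilon$ serves $f$ with the same error. ♢

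### 2.1 Likelihoods and Derivatives

Expectations and $L_1,L_2$ norms on $D^n$ refer to the uniform distribution. Write $F=\sum_{\mathbf r}\hat F(\mathbf r)\chi_{\mathbf r}$, where $\chi_{\mathbf r}(\mathbf x)=\prod_i(-1)^{r_i\odot x_i}$. Let $|\mathbf r|$ be the number of nonzero rows of $\mathbf r$. The *degree* of $F$ is the largest $|\mathbf r|$ with $\hat F(\mathbf r)\ne0$.

Let $\mathsf E_i$ average over row $i$, and put
$$\partial_i=I-\mathsf E_i,\qquad \Delta=\sum_i\partial_i,\qquad F_\eta=e^{-\eta\Delta}F .$$
Then $\Delta\chi_{\mathbf r}=|\mathbf r|\chi_{\mathbf r}$. Also $F_\eta(\mathbf x)=\mathbb EF(\mathbf x^\eta)$, where $\mathbf x^\eta$ replaces each row independently by a uniform one with probability $1-e^{-\eta}$.

Call a positive function *smooth* if its values on neighbors are within a factor $e^\varepsilon$. Smoothness is preserved by sums, reciprocals and averages of translates. If $p$ is smooth with mean 1, then
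$$\|p\|_2^2\le(1+3\varepsilon^2)^n. \tag{1}$$
Indeed, each ratio $\mathbb E[p\mid x_{\le i}]/\mathbb E[p\mid x_{<i}]$ has conditional mean 1 and lies within $e^\varepsilon-1\le\sqrt3\,\varepsilon$ of 1.

For an $\varepsilon$-private $\mathcal M$, let $\nu$ be its output distribution on a uniform database. Let $p_z(\mathbf x)$ be the density of $\mathcal M(\mathbf x)$ at $z$ with respect to $\nu$. Outside a null set, every $p_z$ is smooth with mean 1.

## 3 Replacing the Curator

**Theorem 3.1 (Reduction to randomized response).** *Let $f$ have sensitivity 1, and suppose that an $\varepsilon$-private mechanism serves $f$ with error $\sigma$. If*
$$\frac1{\varepsilon^2n}\le\eta\le\frac12\qquad\text{and}\qquad C\varepsilon\log(1/\eta)\le\varepsilon'\le1,$$
*then $f$ can be estimated from $\mathrm{RR}_{\varepsilon'}$ with error $2\sigma+O(\eta n+\sqrt n/\varepsilon')$.*

*In particular, if $\varepsilon^2n\ge2$ and $\varepsilon'=C\varepsilon\log(\varepsilon^2n)\le1$, then the error is $2\sigma+O(\sqrt n/\varepsilon')$.*

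**Theorem 3.2 (Reduction to sampling).** *Let $\varepsilon^2n\ge2$, and suppose that an $\varepsilon$-private mechanism serves $f$ with error $\sigma$.*

1. *$f$ can be estimated with error $2\sigma$ from a sample of $O(\varepsilon^2n\log^2(\varepsilon^2n))$ rows.*
2. *If $f$ has sensitivity 1 and $1/(\varepsilon^2n)\le\eta\le1/2$, then $O(\varepsilon^2n\log^2(1/\eta))$ rows give error $2\sigma+O(\eta n)$.*

The proofs are in Section 3.2.

### 3.1 Consequences and Examples

The next proposition, also proved in Section 3.2, goes in the opposite direction.

**Proposition 3.3.** *If $f$ has sensitivity 1 and can be estimated with error $\sigma$ from a sample of $m\ge1$ rows, then it can be estimated from $\mathrm{RR}_\varepsilon$ with error $2\sigma+O(2^dm/\varepsilon^2)$.*

**Corollary 3.4.** *Fix $d$, and let $f_n:D^n\to\mathbb R$ have sensitivity 1. The following are equivalent.*

1. *$f_n$ can be estimated with error $o(n)$ from a sample of $o(n)$ rows.*
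2. *$f_n$ can be estimated with error $o(n)$ from $\mathrm{RR}_\varepsilon$ for some $\varepsilon=o(1)$.*
3. *Some $o(1)$-private mechanism serves $f_n$ with error $o(n)$.*

*Proof.* For $1\Rightarrow2$, use Proposition 3.3 with $\varepsilon=(m/n)^{1/4}$. Example 1 gives $2\Rightarrow3$. For $3\Rightarrow1$, increase $\varepsilon$ if necessary so that $\varepsilon^3n\ge1$, and apply Theorem 3.2(2) with $\eta=\varepsilon$. □

Suppose $k$ divides $n$, and split the rows into blocks of size $k$. Let $\mathrm{PAR}_k(\mathbf x)$ count the blocks in which the first bits of the rows have odd parity. The relabelings of $\mathrm{PAR}_1$ are the parity sums of DMNS, with constant terms allowed.

**Corollary 3.5 (Hidden groups).** *Let $\varepsilon\le c/\log(2k)$ and $n\ge Ck^2/\varepsilon^2$. If an $\varepsilon$-private mechanism serves $\mathrm{PAR}_k$ with error $n/(10k)$, then*
$$n\ge k\left(\frac{c\,2^d}{\varepsilon^2\log^2(2k)}\right)^k .$$
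*Conversely, $\mathrm{RR}_\varepsilon$ achieves this error when $n\ge k(C2^d/\varepsilon^2)^k$.*

*Proof.* Apply Theorem 3.1 with $\eta$ a small multiple of $1/k$. We get an estimator with error below $n/(2k)$ from $\mathrm{RR}_{\varepsilon'}$, where $\varepsilon'=O(\varepsilon\log 2k)$. It distinguishes a random database with all blocks even from one with all blocks odd.

Put $\lambda=\tanh(\varepsilon'/2)$. The reports of a block have the same law in both cases unless all $k$ of its strings $r_i$ select the first bit. This has probability $(q-1)^{-k}$, and the only difference then is a bias $\pm\lambda^k$ in $\prod_iy_i$. The total KL divergence is thus at most $3(n/k)\lambda^{2k}/(q-1)^k$. By Pinsker's inequality it is at least $1/2$, which gives the lower bound.

For the converse, take $\lambda=\tanh(\varepsilon/2)$. The same product gives an unbiased estimate of each block's sign with variance at most $(q-1)^k/\lambda^{2k}$. Apply Chebyshev's inequality. □

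*Example 2 (Distance to a code).* Let $d=1$ and let $n$ be large. Choose a linear code of rate $1/2$ and dual distance above $n/10$, and let $f$ be the distance to it. By counting, some coset lies at distance above $n/10$. A sample of $n/10$ rows cannot distinguish a random word of that coset from a random codeword. By Theorem 3.2(2), serving $f$ needs error $\Omega(n)$ once $\varepsilon$ is below an absolute constant. So the separation persists for one-bit rows and arbitrarily large databases. ♢

*Example 3 (The additive term is necessary).* Let $d=1$, $\varepsilon^2n\to\infty$ and $\varepsilon'=C\varepsilon\log(\varepsilon^2n)\le1$. Let $f(\mathbf x)=\min(|\mathbf x|,t)$ with $t=c\sqrt n/\varepsilon'$.

The reports of $\mathrm{RR}_{\varepsilon'}$ on the zero database and on independent Bernoulli$(2t/n)$ rows have KL divergence $O(\varepsilon'^2t^2/n)=O(c^2)$. For small $c$, randomized response therefore has error at least $t/2$.

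A curator can instead publish $\ell=\lceil\varepsilon\sqrt t\rceil$ random sign vectors $a_j$, together with the integer inner products $\langle a_j,\mathbf x\rangle$ plus Laplace noise of scale $\ell/\varepsilon$. This is $\varepsilon$-private. A relabeled query asks for $\min(\rho,t)$, where $\rho$ is the distance from $\mathbf x$ to a given $\mathbf u$. The analyst subtracts $\langle a_j,\mathbf u\rangle$, averages the squares, and subtracts $2\ell^2/\varepsilon^2$. This estimates $\rho$ without bias and with standard deviation $O((\rho+t)/\sqrt\ell)$. After clipping at $t$, the error is $O(t/\sqrt\ell)=o(\sqrt n/\varepsilon')$. ♢

*Example 4 (The sample size is nearly optimal).* For $d=1$, $\mathrm{RR}_\varepsilon$ serves the count with error $O(\sqrt n/\varepsilon)$. A sample of $m\le n/2$ rows has error $\Omega(n/\sqrt m)$. Matching the former takes $\Omega(\varepsilon^2n)$ rows. ♢

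*Example 5 (Rows must be permuted).* Let $d=1$ and $k=2\lceil\log n\rceil$. Randomized response applied to the parities of fixed blocks answers every translate of $\mathrm{PAR}_k$ with error $O(\sqrt n/\varepsilon)$. Yet a sample of $n/2$ rows almost never contains a whole block, and so has error $\Omega(n/\log n)$. ♢

### 3.2 Proving the Reductions

For $0<\eta\le1/2$, define
$$J=\max\{8,\lceil9\varepsilon^2\eta n\rceil\},\quad K=J/\eta,\quad s=4+\lceil\log(1/\eta)\rceil,\quad N=9s^2K,\quad R=\lceil4N\rceil .$$
Thus $K\ge9\varepsilon^2n$ and $R=O\big((\varepsilon^2n+1/\eta)\log^2(1/\eta)\big)$.

Let $\mathcal Z_w$ be the variant of randomized response in which a uniformly random set of exactly $w$ rows is flipped. Its *bias* is $\lambda=1-2w/n$. It is used only in the analysis.

**Lemma 3.6 (Main lemma).** *Let $\mathcal M$ be $\varepsilon$-private. Suppose we observe either*

- (a) *a sample of $m$ rows of $\mathbf x$, where $C_0R\le m\le n/2$, or*
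- (b) *$\mathcal Z_w(\mathbf x)$, where $0<\lambda\le1/2$ and $\lambda^2n\ge C_0R$.*

*To each bounded function $h(g,z)$ one can assign an estimator $H$, linear in $h$, such that for $|h|\le1$ and every $\mathbf x$,*
$$\mathbb E\big(H-\mathbb E\,h(g,\mathcal M(g\mathbf x^\eta))\big)^2\le10^{-6}.$$

We prove this in Section 5. Two further lemmas turn it into the theorems.

**Lemma 3.7.** *For each $\mathbf x$, let $V_{\mathbf x}$ be a random variable within $\sigma'$ of $f(\mathbf x)$ with probability at least $0.74$. Suppose that $\mathbb E\varphi(V_{\mathbf x})$ has an estimator, linear in $\varphi$, whose mean squared error is at most $10^{-6}$ for all $\mathbf x$ whenever $|\varphi|\le1$. Then $f$ can be estimated within $2\sigma'$ with failure probability at most $4\cdot10^{-4}$.*

*Proof.* Clip $V_{\mathbf x}$ to $[\min f,\max f]$, and cut the line into half-open cells of length $2\sigma'$. Let $P_I$ be the probability of cell $I$, and let $H_I$ be its estimator. Let $\varphi$ take independent random signs on the cells. Averaging over these signs gives $\mathbb E\sum_I(H_I-P_I)^2\le10^{-6}$. Except with probability $4\cdot10^{-4}$, every $H_I$ is therefore within $0.05$ of $P_I$.

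At most two cells meet $[f(\mathbf x)-\sigma',f(\mathbf x)+\sigma']$, so one of them has $P_I\ge0.37$. Every cell that misses this interval has $P_I\le0.26$. Output the midpoint of the cell with the largest $H_I$. □

**Lemma 3.8.** *Let $C/\sqrt n\le\varepsilon'\le1$. There is a $w$ with bias $\lambda\in[\varepsilon'/3,1/2]$ and the following property. Suppose $f$ has sensitivity 1, and an estimator on $\mathcal Z_w$ is within $\sigma'$ of $f$ with failure probability at most $4\cdot10^{-4}$ on every input. Then the same estimator on $\mathrm{RR}_{\varepsilon'}$ has error $\sigma'+80\sqrt n/\lambda$.*

*Proof.* The hypothesis makes $n$ large. Let $B$ be the binomial number of flips in $\mathrm{RR}_{\varepsilon'}$, and put $w=\lfloor\mathbb EB-2\sqrt n\rfloor$. Then $\lambda$ is in the stated range. Moreover $B\in[w,w+5\sqrt n]$ with probability at least $0.99$, and each value of $B$ has probability at most $2/\sqrt n$.

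Resample each row of $\mathbf x$ at rate 1, obtaining $\mathbf x^t$ at time $t$, and apply $\mathcal Z_w$. View the result as a report on $\mathbf x$. Its flipped set is independent of $\mathbf r$ and is uniform given its size $B_t$. The size evolves as a chain that starts at $w$, rises from $j$ at rate $(n-j)/2$, and falls at rate $j/2$.

Put $T=40/(\lambda\sqrt n)\le1$. Then $\mathbb EB_T\ge w+10\sqrt n$ and $\operatorname{Var}B_T\le n/4$. Let $a_j=\int_0^T\Pr[B_t=j]\,dt$. For $w\le j\le w+6\sqrt n$, the net flow from $j$ to $j+1$ gives
$$(n-j)a_j-(j+1)a_{j+1}=2\Pr[B_T>j]\ge1 .$$
Hence $a_j\ge1/n+(1-2\lambda)a_{j+1}$. Iterating $\lceil1/(2\lambda)\rceil\le\sqrt n$ times gives $a_j\ge1/(4\lambda n)$ for $w\le j\le w+5\sqrt n$.

Choose $t$ uniformly in $[0,T]$. Each such $j$ then has probability at least $1/(160\sqrt n)$. So any event has probability under $\mathrm{RR}_{\varepsilon'}(\mathbf x)$ at most $0.01$ plus 320 times its probability under $\mathcal Z_w(\mathbf x^t)$.

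By Chebyshev's inequality, $\mathbf x^t$ is within $2nT=80\sqrt n/\lambda$ of $\mathbf x$ except with probability $1/(nT)$. The total failure probability is at most $0.01+320(4\cdot10^{-4}+1/(nT))\le1/4$. □

*Proof of Theorem 3.1.* Include any coins of $\mathsf{Eval}$ in the output of $\mathcal M$, and put $V_{\mathbf x}=\mathsf{Eval}(g,\mathcal M(g\mathbf x^\eta))$. With probability $0.99$, $\mathbf x^\eta$ is within $100\eta n$ of $\mathbf x$. So $V_{\mathbf x}$ is within $\sigma+100\eta n$ of $f(\mathbf x)$ with probability at least $0.74$.

Take $w$ from Lemma 3.8. Since $R=O(\varepsilon^2n\log^2(1/\eta))$, we have $\lambda^2n\ge C_0R$ if $C$ is large. Apply Lemma 3.6(b) with $h=\varphi\circ\mathsf{Eval}$, and then Lemmas 3.7 and 3.8.

For the last statement take $\eta=1/(\varepsilon^2n)$. Then $\eta n=O(\sqrt n/\varepsilon')$, because $\log u=O(\sqrt u)$. □

*Proof of Theorem 3.2.* Take $m=\lceil C_0R\rceil$. If $m>n/2$, read all the rows. Otherwise, part 2 follows as above from Lemmas 3.6(a) and 3.7.

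For part 1, take $\eta=10^{-4}/(\varepsilon^2n)$. Let $A$ be the random set of resampled rows, and let $\mathsf E_A$ average over them. Applying (1) to $p/\mathsf E_Ap$ as a function of those rows gives
$$\|p-p_\eta\|_1\le\mathbb E_A\sqrt{(1+3\varepsilon^2)^{|A|}-1}\le\sqrt{e^{3\varepsilon^2\eta n}-1}\le0.02$$
for every smooth $p$ of mean 1. Since $g\mathbf x$ is uniform, the pairs $(g,\mathcal M(g\mathbf x))$ and $(g,\mathcal M(g\mathbf x^\eta))$ have statistical difference at most $0.01$. Lemma 3.7 thus applies with $\sigma'=\sigma$. □

*Proof of Proposition 3.3.* Put $\lambda=\tanh(\varepsilon/2)$ and $\eta=2\cdot10^6qm/(\lambda^2n)$. If $\eta>1/2$ the claim is trivial, because $f$ varies by at most $n$. Let $V_{\mathbf x}$ be the given estimator run on a sample of $\mathbf x^\eta$. For $|\varphi|\le1$ we have $\mathbb E\varphi(V_{\mathbf x})=G_\eta(\mathbf x)$, where $G=\mathbb E_Sh_S$, and $h_S$ depends only on the rows in $S$ and satisfies $|h_S|\le1$.

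For a function $F$ of one row, $\hat F(0)+e^{-\eta}(q-1)\hat F(r_i)y_i/\lambda$ is an unbiased estimator of $F_\eta(x_i)$. Its variance is at most $q/\lambda^2$ times the variance of $F$ under the uniform law. It is therefore at most $\beta=2q/(\lambda^2\eta)$ times the variance of $F(x_i^\eta)$.

Apply the tensor product of these estimators to $G$. Let $G^T$ denote the orthogonal (Efron–Stein) components of $G$ under the product law of $\mathbf x^\eta$, and take norms under that law. The resulting variance is at most $\sum_{T\ne\emptyset}\beta^{|T|}\|G^T\|^2$.

Now $h_S^T=0$ unless $T\subseteq S$, so $\|G^T\|^2\le(m/n)^{|T|}\,\mathbb E_S\|h_S^T\|^2$. The variance is thus at most $\beta m/n=10^{-6}$. Apply Lemma 3.7 with $\sigma'=\sigma+100\eta n$. □

### 3.3 Bibliographic Notes and Discussion

The randomizer in Example 1 descends from Warner (1965) and is a form of Hadamard response (Acharya et al., 2019). Example 2 adapts the coding example of DMNS. Example 3 combines the sketch of Alon et al. (1999) with the local lower bound argument of Beimel et al. (2008). Proposition 3.3 uses the familiar fact that rarely reading each coordinate limits Fourier weight (compare Schramm and Steif, 2010).

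## 4 Proving that Likelihoods Have Low-Degree Approximations

For a positive function $v$, let $\langle F,G\rangle_v=\mathbb E[F\bar G/v]$, with norm $\|\cdot\|_v$. For a power series $\psi(k)=\sum_tc_tk^t$, let $|\psi|_R=\sum_t|c_t|R^t$.

**Lemma 4.1.** *Let $p$ be smooth with mean 1, and let $v=1+p+p_\eta$. There is a real function $\tilde p$ of degree at most $R$, linear in $p$, such that $\|\tilde p-p_\eta\|_1\le e^{-J}$ and the following holds. For every $b\le n/2$ and every $\psi$ with $|\psi|_R<\infty$,*
$$\mathop{\mathbb E}_{i_1,\dots,i_b}\|\partial_{i_1}\cdots\partial_{i_b}\psi(\Delta)\tilde p\|_v^2\le49\,|\psi|_R^2\,(6R/n)^b,$$
*where the indices are uniformly random and distinct.*

The operator $\Delta$ need not be self-adjoint in a weighted norm. The first claim shows that privacy confines its numerical range to a narrow parabola.

**Claim 4.2.** *Let $v$ be any smooth function, and let $\mathcal E(F)=\sum_i\|\partial_iF\|_v^2$. For complex $F$,*
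$$|\langle\Delta F,F\rangle_v-\mathcal E(F)|\le\sqrt{K\mathcal E(F)}\,\|F\|_v .$$

*Proof.* Put $\omega=1/v$. Since $\mathsf E_i\partial_iF=0$,
$$\langle\partial_iF,F\rangle_v-\|\partial_iF\|_v^2=\mathbb E\big[(\omega-\mathsf E_i\omega)\,\partial_iF\,\overline{\mathsf E_iF}\big].$$
Smoothness gives $|\omega-\mathsf E_i\omega|\le(e^\varepsilon-1)\omega$ and $\|\mathsf E_iF\|_v^2\le e^\varepsilon\|F\|_v^2$. So the right side has modulus at most $3\varepsilon\|\partial_iF\|_v\|F\|_v$. Sum over $i$ and apply Cauchy–Schwarz. □

This has two consequences. The first is
$$\mathcal E(F)\le2\|\Delta F\|_v\|F\|_v+K\|F\|_v^2. \tag{2}$$
The second is that $\langle\Delta F,F\rangle_v$, for $\|F\|_v=1$, lies in
$$W=\{\varrho+\zeta:\ \varrho\ge0,\ \zeta\in\mathbb C,\ |\zeta|\le\sqrt{K\varrho}\}.$$

Crouzeix and Palencia (2017) proved that for any matrix $A$ and entire function $\Phi$, the operator norm of $\Phi(A)$ is at most $1+\sqrt2$ times the supremum of $|\Phi|$ on the numerical range of $A$. Taking the weight $p$, for which $\|p\|_p=1$, gives
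$$\|\Phi(\Delta)p\|_p\le3\sup_W|\Phi|. \tag{3}$$

**Claim 4.3.** *For integers $0\le t\le J$, we have $\|\Delta^tp_\eta\|_{p_\eta}\le(3K)^t$.*

*Proof.* Fix $\zeta\in\mathbb C$ with $|\zeta-1|\le1/2$. Put
$$P=p_\tau,\qquad F=e^{-\tau\zeta\Delta}p,\qquad \phi=F/P,\qquad Q(\tau)=\|F\|_P^2 .$$
Then $\dot Q=-2\operatorname{Re}(\zeta\,\mathbb E[\bar\phi\,\Delta F])+\mathbb E[|\phi|^2\Delta P]$.

Let a prime denote evaluation after resampling row $i$, so that $\mathbb E[G\,\Delta F]=\frac12\sum_i\mathbb E[(G-G')(F-F')]$. Expanding $F=P\phi$ gives
$$\dot Q=\sum_i\mathbb E\Big[-\operatorname{Re}\zeta\;\tfrac{P+P'}2|\phi-\phi'|^2+(P-P')\operatorname{Re}\big((1-\zeta)\tfrac{\phi+\phi'}2\,\overline{(\phi-\phi')}\big)\Big].$$
We have $\operatorname{Re}\zeta\ge1/2$ and $|P-P'|\le\varepsilon(P+P')/2$. Completing the square,
$$\dot Q\le\tfrac12\varepsilon^2|1-\zeta|^2\sum_i\mathbb E\Big[\tfrac{P+P'}2\,\big|\tfrac{\phi+\phi'}2\big|^2\Big]\le\varepsilon^2n|1-\zeta|^2Q .$$
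Since $Q(0)=1$, it follows that $\|e^{-\eta\zeta\Delta}p\|_{p_\eta}\le e^{J|1-\zeta|^2/2}$.

The case $t=0$ follows by taking $\zeta=1$. For $t\ge1$, Cauchy's estimate on the circle $|\zeta-1|=\frac12\sqrt{t/J}$ gives
$$\|(\eta\Delta)^tp_\eta\|_{p_\eta}\le t!\,(2\sqrt{J/t})^te^{t/8}\le(3J)^t. \qquad\square$$

*Proof of Lemma 4.1.* Define an entire cutoff function by
$$\mu(k)=e^{-y}\sum_{j<J}\frac{y^j}{j!},\qquad y=J(k/N)^s .$$
Let $p^*=\mu(\Delta)p_\eta$. Let $\tilde p$ be the part of $p^*$ of degree at most $2N$.

**Estimating the cutoff.** Let $k\in W$ and $\alpha=|k|/N$. Note that $s\ge5$, and that $\operatorname{Re}k\ge-K/4$ on $W$.

If $\alpha\le1/2$, then $|y|\le J/32$. So
$$|1-\mu(k)|\le e^{2|y|}|y|^J/J!\le(3/32)^J,\qquad |e^{-\eta k}|\le e^{J/4}.$$

If $\alpha>1/2$, write $k=\varrho+\zeta$ as in the definition of $W$. Then $\varrho>N/4$, so $|\zeta|/\varrho\le2/(3s)$ and $|\arg k|\le\pi/(3s)$. Hence $\operatorname{Re}y\ge|y|/2$ and $\operatorname{Re}k\ge|k|/2$, which give
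$$|\mu(k)|\le4^Je^{-J\alpha^s/4},\qquad|e^{-\eta k}|\le e^{-112J\alpha}.$$
If moreover $\alpha\ge2$, then $J\alpha^s/4\ge2K\alpha$ by the choice of $s$.

Using $\alpha^t\le e^{t\alpha}$, we obtain the following bounds on $W$:
$$\begin{aligned}
|k^te^{-\eta k}(1-\mu(k))|&\le e^{-2J}N^t&&(t\le J),\\
|k^te^{-\eta k}\mu(k)|&\le2e^{J/4}(2N)^t&&(t\le K),\\
|k^te^{-\eta k}\mu(k)|&\le e^{-2K}N^t&&(t\le K,\ |k|\ge2N).
\end{aligned}$$

**Powers of $\Delta$.** The norm $\|\cdot\|_v$ is at most each of $\|\cdot\|_2$, $\|\cdot\|_p$ and $\|\cdot\|_{p_\eta}$. By (1), $\|p\|_2\le e^{K/2}$. The third bound and Parseval's identity therefore give
$$\|\Delta^t(p^*-\tilde p)\|_v\le e^{-K}N^t\qquad(t\le K).$$
Combining this with (3) and the first bound,
$$\|\Delta^t(\tilde p-p_\eta)\|_v\le4e^{-2J}N^t\qquad(t\le J).$$
Since $\mathbb Ev=3$, the case $t=0$ gives $\|\tilde p-p_\eta\|_1\le4\sqrt3e^{-2J}\le e^{-J}$.

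Next we show that
$$\|\Delta^t\tilde p\|_v\le7R^t\qquad\text{for all }t\ge0. \tag{4}$$

- For $t\le J$, this follows from the preceding estimate and Claim 4.3.
- For $J<t\le K$, (3) and the second bound give $\|\Delta^t\tilde p\|_v\le6e^{t/4}(2N)^t+N^t$.
- For $t>K$, use $0\le\mu\le1$ on $[0,\infty)$ to get $\|\Delta^t\tilde p\|_2\le(2N)^te^{K/2}\le(4N)^t$.

**Mixed derivatives.** Put
$$n_{b,t}^2=\sum_{i_1,\dots,i_b\in[n]}\|\partial_{i_1}\cdots\partial_{i_b}\Delta^t\psi(\Delta)\tilde p\|_v^2 .$$
By (4), $n_{0,t}\le7|\psi|_RR^t$. The operators commute, so (2) and Cauchy–Schwarz give
$$n_{b+1,t}^2\le2n_{b,t}\,n_{b,t+1}+Kn_{b,t}^2 .$$
By induction, $n_{b,t}^2\le49|\psi|_R^2R^{2t}(3R)^b$. Take $t=0$, and note that there are at least $(n/2)^b$ tuples of distinct indices. □

## 5 Proving the Main Lemma

Apply Lemma 4.1 to each likelihood $p_z$, obtaining $\tilde p_z$ and $v_z$. Define
$$G(\mathbf x)=\mathop{\mathbb E}_{g,\;z\sim\nu}\big[h(g,z)\,\tilde p_z(g\mathbf x)\big].$$
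This function is linear in $h$ and has degree at most $R$. Let $|h|\le1$. Because $g\mathbf x$ is uniform, $G(\mathbf x)$ is within $e^{-J}\le e^{-8}$ of $\mathbb Eh(g,\mathcal M(g\mathbf x^\eta))$. It suffices to find an unbiased estimator of $G(\mathbf x)$, linear in $G$, with variance at most $10^{-6}/2$.

Both estimators below commute with translation, and a translate of $G$ has the same form as $G$. We may therefore compute the variance at $\mathbf x=0$.

### 5.1 Using the Symmetry

Write $g\mathbf x=\pi\mathbf x+\mathbf u$, where $\pi$ lies in the group $\Gamma$ of relabelings that fix 0. For independent uniform $\pi$ and $z\sim\nu$, put $F=\tilde p_z\circ\pi$ and $v=v_z\circ\pi$. Since $\pi$ permutes the rows uniformly, Lemma 4.1 gives
$$\mathbb E_{\pi,z}\|\partial_{i_1}\cdots\partial_{i_b}\psi(\Delta)F\|_v^2\le49|\psi|_R^2(6R/n)^b \tag{5}$$
for any *fixed* distinct indices, $b\le n/2$.

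**Claim 5.1.** *Let $\Lambda$ be a $\Gamma$-equivariant linear map from functions of degree at most $R$ to an irreducible real orthogonal representation of $\Gamma$. For every unit vector $\phi$ in that representation,*
$$\|\Lambda G\|^2\le3\mathop{\mathbb E}_{\pi,z,\mathbf u}\frac{\langle\phi,\Lambda F(\mathbf u+\cdot)\rangle^2}{v(\mathbf u)} .$$

*Proof.* After substituting $\mathbf u\mapsto\pi^{-1}\mathbf u$, the expectation is
$$Q(\phi)=\mathbb E\big[\langle\phi,\Lambda\tilde p_z(\pi\cdot+\,\mathbf u)\rangle^2/v_z(\mathbf u)\big].$$
This quadratic form is $\Gamma$-invariant. By irreducibility, it is constant on unit vectors. For $\phi$ in the direction of $\Lambda G$, the inequality is Cauchy–Schwarz, using $|h|\le1$ and $\mathbb Ev_z=3$. □

We use the standard decomposition of functions on a slice (see Filmus, 2016). Let $S$ be a uniformly random $m$-subset of an $n$-set. For a collection $B$ of $b$ disjoint pairs $(i_\ell,j_\ell)$, put
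$$\phi_B(S)=\prod_{\ell\le b}\big(\mathbf 1[i_\ell\in S]-\mathbf 1[j_\ell\in S]\big).$$
For $b\le\min(m,n-m)$, these functions span an absolutely irreducible representation $W_b$ of the symmetric group. The $W_b$ are orthogonal and span all functions of $S$. A polynomial of degree $t$ in the indicators lies in $\bigoplus_{b\le t}W_b$.

Let $\partial_B=\prod_\ell(\partial_{i_\ell}-\partial_{j_\ell})$. It multiplies a character with support $T$ by $\phi_B(T)$.

### 5.2 Estimating from a Sample

Let $G^{=T}$ be the part of $G$ whose characters have support exactly $T$, and let $(n)_k$ be the falling factorial. The estimator
$$H=\sum_{T\subseteq S}\frac{(n)_{|T|}}{(m)_{|T|}}\,G^{=T}(\mathbf x)$$
is unbiased and depends only on the sample. At $\mathbf x=0$ it is a function of $S$. Let $\Lambda_bG$ be its projection to $W_b$. The variance is $\sum_{1\le b\le R}\|\Lambda_bG\|^2$.

Let $|T|=k$. Unless $T$ contains exactly one element of each pair, $\mathbb E[\phi_B(S)\mathbf 1[T\subseteq S]]$ vanishes by antisymmetry. Otherwise the other $b$ elements must lie outside $S$. In all cases,
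$$\mathbb E[\phi_B(S)\mathbf 1[T\subseteq S]]=\phi_B(T)\,\frac{(m)_k(n-m)_b}{(n)_{k+b}} .$$
Consequently
$$\langle\phi_B,\Lambda_bF(\mathbf u+\cdot)\rangle=(\partial_B\psi(\Delta)F)(\mathbf u),\qquad\psi(k)=\frac{(n-m)_b}{(n-k)_b}.$$

The series $\psi$ has nonnegative coefficients, so $|\psi|_R=\psi(R)\le1$. Also
$$\|\phi_B\|^2=2^b(m)_b(n-m)_b/(n)_{2b}\ge(m/4n)^b .$$
Expand $\partial_B$ into $2^b$ products. Claim 5.1 and (5) give $\|\Lambda_bG\|^2\le147(96R/m)^b$. For large $C_0$, summing over $b\ge1$ proves part (a).

### 5.3 Estimating from Randomized Response

Let $\xi$ be the sign vector of $\mathcal Z_w$, and write $\xi_T=\prod_{i\in T}\xi_i$. Put $\kappa(k)=\mathbb E\xi_T$ for $|T|=k$. Then
$$\kappa(k)=\binom nw^{-1}\sum_i(-1)^i\binom ki\binom{n-k}{w-i}$$
is a Krawtchouk polynomial of degree $w$ in $k$. It is an orthogonal polynomial for the binomial distribution on $\{0,\dots,n\}$. So its zeros $z_1,\dots,z_w$ are simple and lie in $(0,n)$, with an integer strictly between any two (Szegő, 1975, Theorems 3.3.1 and 3.41.2).

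We may assume $R\le\lambda^2n/4\le n/16$.

**Claim 5.2.** *All zeros of $\kappa$ exceed $R$. For integers $|j|\le R$,*
$$\big|\kappa(\cdot+j)/\kappa(\cdot)\big|_R\le(2/\lambda)^{|j|}.$$

*Proof.* Multiplying $\xi_T$ by $\sum_i\xi_i=\lambda n$ gives
$$\lambda n\,\kappa(k)=(n-k)\kappa(k+1)+k\,\kappa(k-1).$$
We have $\kappa(0)=1$ and $\kappa(1)=\lambda$. Induction gives $\kappa(k)/\kappa(k-1)\ge\lambda/2$ for $1\le k\le R$. So $\kappa$ is positive at $0,\dots,R$. Each intervening unit interval contains an even number of zeros and at most one, hence none.

Now $\kappa(k+j)/\kappa(k)=\prod_\ell\big(1-j/(z_\ell-k)\big)$. Its coefficients are dominated by those of $\prod_\ell\big(1+|j|/(z_\ell-k)\big)$. At $k=R$, that product equals $\kappa(R-|j|)/\kappa(R)\le(2/\lambda)^{|j|}$. □

**The estimator.** Let $\mathbf r_T$ agree with $\mathbf r$ on $T$ and vanish elsewhere. Define
$$H=\sum_{|T|\le R}\frac{(q-1)^{|T|}}{\kappa(|T|)}\,\hat G(\mathbf r_T)\prod_{i\in T}y_i .$$
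Its expectation is $G(\mathbf x)$. At $\mathbf x=0$ we have $y=\xi$.

**Decomposing the variance.** Let $U$ be the space of mean-zero functions on $D\setminus\{0\}$. It has dimension $q-2$. For $d\ge2$ it is a nontrivial absolutely irreducible representation of $GL_d(\mathbb F_2)$, because that group acts 2-transitively on $D\setminus\{0\}$. For $d=1$, only $A=\emptyset$ occurs below.

As a function of $\mathbf r$, decompose $H$ into orthogonal components $H_A\in U^{\otimes A}$, for $A\subseteq[n]$. Only sets $T\supseteq A$ contribute to $H_A$. Thus $H_A=\xi_AH'_A(\mathbf r_A,\xi_{A^c})$, where $H'_A$ has degree at most $R-|A|$ in $\xi_{A^c}$.

If $|A|=a$, the probability $\beta_{a,j}$ that $A$ contains exactly $j$ flips depends only on $a$ and $j$. Given this event, $\xi_{A^c}$ is uniform on a slice with $w-j$ flips. Project each $H'_A$ to level $b$ of that slice, and collect the results as
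$$\Lambda_{a,j,b}G\in\bigoplus_{|A|=a}U^{\otimes A}\otimes W_b(A^c).$$

The map $\Lambda_{a,j,b}$ is equivariant. Its target is irreducible under $\Gamma$ for three reasons. The summands are distinct isotypic components for $GL_d(\mathbb F_2)^n$. Each is irreducible under the stabilizer of $A$. Finally, $\Gamma$ permutes them transitively. We have
$$\operatorname{Var}H=\sum_{1\le a+b\le R}\ \sum_j\beta_{a,j}\|\Lambda_{a,j,b}G\|^2. \tag{6}$$

**One component.** Fix $a,j,b$, a set $A$ of size $a$, and $b$ disjoint pairs $B$ in $A^c$. Let $I$ be the union of $A$ and the pairs. Fix a sign pattern $\tau$ on $I$ with $j$ flips in $A$ and one flip in each pair. Since $w\ge n/4$ and $|I|\le n/8$,
$$\Pr[\xi_I=\tau]\ge8^{-|I|}.$$

Regard $\phi_B$ as a function of the flipped set. Let $\theta\le1$ be its squared norm on the slice of $A^c$. This is the probability that every pair contains exactly one flip.

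Let $T\supseteq A$ have size $k\le R$. By antisymmetry, the inner product of $\phi_B$ with $\xi_{T\setminus A}$ on this slice vanishes unless $T$ contains exactly one element of each pair. In that case it equals
$$(-1)^b\phi_B(T)\,\theta\;\mathbb E[\xi_{T\setminus I}\mid\xi_I=\tau].$$
Expanding $\mathbf 1[\xi_I=\tau]=2^{-|I|}\sum_{V\subseteq I}\tau_V\xi_V$ shows that the conditional expectation is $\kappa(k)\psi(k)$, where
$$\psi(k)=\frac{2^{-|I|}}{\Pr[\xi_I=\tau]}\sum_{V\subseteq I}\tau_V\,\frac{\kappa(k-a-b+|V|)}{\kappa(k)} .$$
Every shift in this sum has absolute value at most $a+b$. So Claim 5.2 gives
$$|\psi|_R\le8^{a+2b}(2/\lambda)^{a+b}. \tag{7}$$

Put $F'=\big(\prod_{i\in A}\partial_i\big)\partial_B\psi(\Delta)F$. For a unit vector $\phi_A\in U^{\otimes A}$, the vector $\phi=\phi_A\otimes\phi_B/\sqrt\theta$ is also a unit vector, and the preceding calculation gives
$$\langle\phi,\Lambda_{a,j,b}F(\mathbf u+\cdot)\rangle=\pm\sqrt\theta\sum_{\mathbf r_A\in(D\setminus\{0\})^A}\phi_A(\mathbf r_A)\,\gamma(\mathbf r_A).$$
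Here $\gamma$ is the Fourier transform of $\mathbf x_A\mapsto F'(\mathbf u+\mathbf x_A)$, with $\mathbf x_A$ extended by zeros.

Average the square over an orthonormal basis of $U^{\otimes A}$. By Bessel's inequality and Parseval's identity, the result is at most
$$\Big(\frac{q-1}{q-2}\Big)^a\,\mathbb E_{\mathbf x_A}F'(\mathbf u+\mathbf x_A)^2\le(3/2)^a\,\mathbb E_{\mathbf x_A}F'(\mathbf u+\mathbf x_A)^2,$$
where the prefactor is 1 if $a=0$. This step removes the dependence on the domain size.

Smoothness gives $1/v(\mathbf u)\le e^{\varepsilon a}/v(\mathbf u+\mathbf x_A)$. Claim 5.1, together with (5) and (7), now yields
$$\|\Lambda_{a,j,b}G\|^2\le3\,(3e/2)^a\,\mathbb E_{\pi,z}\|F'\|_v^2\le147\Big(\frac{C_1R}{\lambda^2n}\Big)^{a+b}.$$
Substituting in (6) gives $\operatorname{Var}H=O(R/(\lambda^2n))$ for large $C_0$. This proves part (b), and with it Lemma 3.6. □

### 5.4 Bibliographic Notes and Discussion

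Viewing the likelihood of a private mechanism as a nearly uniform source goes back to DMNS and McGregor et al. (2010). Claims 4.2 and 4.3 adapt the exponential-weight method of Davies (1987) for heat kernels, with the likelihood as the weight. Claim 5.1 is an application of Schur's lemma.

The results have four limitations.

- I do not know whether the logarithmic factors are necessary. Because of them, the reductions are informative only for small $\varepsilon$, although a small constant suffices when $\eta$ is constant.
- The estimators are explicit, but they need not be efficient.
- The proof needs pure privacy. Theorem 3.1 fails if privacy is measured by statistical difference, since a constant-size sample serves $\mathrm{PAR}_1$ with error $n/10$ for every $d$. The case of $(\varepsilon,\delta)$-privacy with negligible $\delta$ is open.
- The theorems do not constrain a synopsis built for a family that lacks the relabeling symmetry, such as an ordinary histogram. That is the tailoring for which a trusted curator remains valuable.

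## References

Acharya, J., Sun, Z., and Zhang, H. (2019). Hadamard response: Estimating distributions privately, efficiently, and with little communication. In *AISTATS*.

Alon, N., Matias, Y., and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58(1).

Beimel, A., Nissim, K., and Omri, E. (2008). Distributed private data analysis: Simultaneously solving how and what. In *CRYPTO*.

Crouzeix, M. and Palencia, C. (2017). The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*, 38(2).

Davies, E. B. (1987). Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.*, 109(2).

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2017). Calibrating noise to sensitivity in private data analysis. *J. Privacy and Confidentiality*, 7(3): 17–51. Preliminary version in *TCC* 2006.

Edmonds, A., Nikolov, A., and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. In *STOC*.

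Filmus, Y. (2016). An orthogonal basis for functions over a slice of the Boolean hypercube. *Electron. J. Combin.*, 23(1).

Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., and de Wolf, R. (2008). Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM J. Comput.*, 38(5).

Haitner, I., Mazor, N., Silbak, J., and Tsfadia, E. (2022). On the complexity of two-party differential privacy. In *STOC*.

Kairouz, P., Oh, S., and Viswanath, P. (2015). Secure multi-party differential privacy. In *NIPS*.

Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S., and Smith, A. (2011). What can we learn privately? *SIAM J. Comput.*, 40(3).

McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. (2010). The limits of two-party differential privacy. In *FOCS*.

Schramm, O. and Steif, J. E. (2010). Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.*, 171(2).

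Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Verbin, E. and Yu, W. (2011). The streaming complexity of cycle counting, sorting by reversals, and other problems. In *SODA*.

Warner, S. L. (1965). Randomized response: A survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.*, 60(309).
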